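# A SHORT PROOF THAT TWO MONOTONE REGRESSION PASSES SOLVE UNIMODAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bro and Sidiropoulos showed that the best mode of a unimodal least squares fit need only be sought where the data value is at least as high as the monotone regressions on both sides of it, and that two passes over the data supply all these regressions. This paper gives a short, self-contained proof. An optimal fit is cut once just before its mode and once just after it. Each cut gives a normal equation, and the difference of the two equations shows that the fit equals the data at the mode. No fixed-mode algorithm or analysis of configurations is needed, and every mode of every solution is covered at once. The proof applies to fits of unrestricted sign, and to non-negative fits when some data value is positive (otherwise the non-negative solution is zero).

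KEY WORDS: unimodal least squares regression; monotone regression; pool adjacent violators; non-negativity

## 1. INTRODUCTION

Elution profiles and many emission spectra have a single peak. When a curve resolution model imposes this shape, a least squares problem with unknown peak position has to be solved in every iteration. Early methods solved a separate problem for each position.<sup>1,2</sup> Theorem 1 of Bro and Sidiropoulos<sup>3</sup> replaces this search by two monotone regression passes.

Their proof first establishes the correctness of an averaging algorithm for a fixed mode, and then examines five configurations of the data around a leftmost mode. Stout<sup>4</sup> justified a closely related two-pass method more directly, by optimizing over cuts between neighboring elements. The aim here is to obtain the whole theorem of Reference 3, including its restriction on the mode locations, from two such cuts and a subtraction.

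### 1.1. Organization

The next subsection recalls monotone regression, and Section 2 states the problem. Section 3 gives the algorithm and the theorem, and compares the proof with earlier arguments. Section 4 contains a small example. The proof is in the Appendix and relies on none of the cited results.

Vectors are bold and their elements italic. The words increasing and decreasing allow ties. The *loss* of a fit is its sum of squared differences from the corresponding data. Empty vectors are allowed and have loss zero.

### 1.2. Background

Two versions of each problem are treated together. In the *non-negative* version all fitted vectors, including all monotone regressions, must be non-negative. In the *sign-free* version they need not be.

The *increasing regression* of a data vector is the increasing fit of least loss, and the *decreasing regression* is defined likewise. Each exists and is unique, being the nearest point of a closed convex set.

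These regressions are computed by pooling adjacent violators.<sup>5,6</sup> A *block* $A$ is a set of consecutive indices, and $\mu_A$ is the mean of the data on it. Its *level* is $\max(\mu_A,0)$ in the non-negative version and $\mu_A$ in the sign-free version. A *pass* over $J$ data values is Kruskal's procedure without look-ahead. It starts with no blocks and performs the following for $k=1,\dots,J$.

> *Step $k$.* Append the block $\{k\}$. As long as the last block has a smaller mean than the block before it, pool the two into one block.

## 2. DEFINING THE PROBLEM

Updating one profile in alternating least squares means minimizing $\|\mathbf Y-\mathbf x\mathbf b^{\mathrm T}\|_{\mathrm F}^2$ over $\mathbf b$, where $\mathbf x\neq\mathbf 0$. With $\boldsymbol\beta=\mathbf Y^{\mathrm T}\mathbf x/\mathbf x^{\mathrm T}\mathbf x$, this quantity is $\mathbf x^{\mathrm T}\mathbf x\,\|\boldsymbol\beta-\mathbf b\|^2$ plus a constant. The task is therefore the following.

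**Problem 1**

(**ULSR**) Given a $J\times1$ vector $\boldsymbol\beta$,

$$\text{minimize }\|\boldsymbol\beta-\mathbf b\|^2\quad\text{subject to}\quad b_1\le\dots\le b_n\ge\dots\ge b_J\ \text{ for some }n$$

and, in the non-negative version, subject to $\mathbf b\ge\mathbf 0$.

Any such $n$ is a *mode* of $\mathbf b$. A solution exists because the feasible set is closed and non-empty. There may be several solutions, and a solution may have several modes. A *best mode location* is a mode of some solution.

The non-negative version is trivial if no $\beta_j$ is positive, for then $\mathbf 0$ is its only solution. In this version it is assumed from now on that some $\beta_j$ is positive. Then $\mathbf 0$ is not a solution, since keeping that one element and setting the others to zero gives a smaller loss.

## 3. UNIMODAL LEAST SQUARES REGRESSION

Let $\mathbf b^{I,n}$ be the increasing regression of $\beta_1,\dots,\beta_{n-1}$ and $\mathbf b^{D,n}$ the decreasing regression of $\beta_{n+1},\dots,\beta_J$. Put

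$$\mathbf c^{(n)}=\begin{bmatrix}\mathbf b^{I,n}\\ \beta_n\\ \mathbf b^{D,n}\end{bmatrix}$$

and call $n$ a *candidate* if $\beta_n=\max(\mathbf c^{(n)})$. Forming $\mathbf c^{(n)}$ is the first step of the fixed-mode algorithm *ulsrfix* of Reference 3, and the candidates are the locations at which that algorithm stops after this step. Algorithm *ulsr* of the same paper returns a vector $\mathbf c^{(n)}$ of least loss among the candidates.

**Theorem 1** (Bro and Sidiropoulos)

Consider the sign-free version of Problem 1, or the non-negative version with some $\beta_j>0$.

(a) If $\mathbf b$ is any solution and $n$ is any mode of $\mathbf b$, then $\mathbf b=\mathbf c^{(n)}$. Hence every best mode location is a candidate, and the solutions are exactly the vectors $\mathbf c^{(n)}$ of least loss among the candidates.

(b) One pass over $\boldsymbol\beta$ and one over its reversal determine all the vectors $\mathbf c^{(n)}$ (stored as linked blocks), their losses and the candidates. The passes and the output of one solution take $O(J)$ arithmetic operations.

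*Proof*

The proof is given in the Appendix.

### 3.1. Relation to earlier proofs

The proof in Reference 3 goes through the fixed-mode problem, in which the two sides of the fit are coupled at the peak. It needs the correctness of Kruskal's algorithm, an invariant for the later averaging steps of *ulsrfix*, the correctness of *ulsrfix*, a reduction to leftmost modes and the five configurations. The proof of (a) below uses none of these. It also shows that all best mode locations are candidates, whereas the original argument treats the leftmost mode of each solution.

The closest earlier work is that of Stout,<sup>4</sup> which rests on the older observation that a unimodal vector is an increasing vector followed by a decreasing one (see also Frisén<sup>1</sup>). That observation is borrowed here. By itself it justifies a search over all cuts, but it does not give the restriction to candidates, which requires $b_n=\beta_n$. As I recall, Stout also remarks on this equality, and no priority is claimed for it.

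The direct way to prove the equality is to move $b_n$ towards $\beta_n$. This needs separate upward and downward arguments, and the downward move destroys unimodality inside a flat peak, so flat peaks need further treatment. The simplification offered here is to use both cuts next to the mode. The two cuts that identify $\mathbf b^{I,n}$ and $\mathbf b^{D,n}$ also give $b_n=\beta_n$, by subtraction, whatever the shape of the peak. The equations subtracted are standard for monotone regression,<sup>7</sup> but I know of no earlier proof of the theorem that uses them in this way.

No novelty is claimed for (b). The pooling argument is classical,<sup>7</sup> the linear cost of a pass is known,<sup>8</sup> and the bookkeeping for initial segments and the $O(J)$ bound for unimodal regression are found in Stout.<sup>4</sup> A proof is included so that no part of the theorem rests on a citation.

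## 4. EXAMPLE

Let $\boldsymbol\beta=[1\ \ 0\ \ {-10}\ \ 2]^{\mathrm T}$. In both versions the candidates are $n=1$ and $n=4$. Table 1 lists their fits.

Table 1. Candidate fits, with the optimal losses in bold

| Version | $\mathbf c^{(1)}$ | Loss | $\mathbf c^{(4)}$ | Loss |
|---|---|---|---|---|
| Sign-free | $(1,0,-4,-4)$ | **72** | $(-3,-3,-3,2)$ | 74 |
| Non-negative | $(1,0,0,0)$ | 104 | $(0,0,0,2)$ | **101** |

The two versions select different modes. Reference 3 suggests obtaining non-negativity by replacing negative fitted values with zero. The example shows that this must be done before the losses are compared, because truncating the final sign-free solution can give the wrong answer. For this reason the non-negative version is proved directly.

## 5. CONCLUSIONS

An optimal unimodal fit splits into two independent monotone regressions on either side of any of its modes. Comparing the two splittings shows that the fit passes through the data there, which gives the Bro–Sidiropoulos restriction on mode locations. Pooling is needed only to compute the regressions, and the fixed-mode problem need not be solved at all.

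## APPENDIX

**Proof of Theorem 1(a)**

Cut $\mathbf b$ after position $k$, where $k=n-1$ or $k=n$. For either cut the left part is increasing and the right part is decreasing. Any increasing vector followed by any decreasing vector is unimodal, with a mode at the higher of the two adjoining ends. Each part of $\mathbf b$ is therefore the monotone regression of its own data, since otherwise substituting that regression would improve $\mathbf b$. In particular, $\mathbf b$ equals $\mathbf b^{I,n}$ before position $n$ and $\mathbf b^{D,n}$ after it.

In the sign-free version any constant $t$ may be added to the left part. The derivative of the loss at $t=0$ must vanish, so

$$\sum_{j\le k}(\beta_j-b_j)=0\qquad\text{for }k=n-1\text{ and }k=n.$$

Subtracting one equation from the other gives $b_n=\beta_n$.

In the non-negative version multiply the left part by $1+t$ instead, with $|t|<1$. The equations become $\sum_{j\le k}b_j(\beta_j-b_j)=0$, and subtraction again gives $b_n=\beta_n$, because $b_n=\max(\mathbf b)>0$.

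Thus $\mathbf b=\mathbf c^{(n)}$, and $n$ is a candidate. The candidate vectors are all feasible and include every solution, so those of least loss are exactly the solutions. ■

**Proof of Theorem 1(b)**

First, the block levels after step $k$ form the increasing regression $\mathbf u$ of $\beta_1,\dots,\beta_k$. To see this, we show by induction that $\mathbf u$ is constant on every block formed in steps $1,\dots,k$. This is clear for singletons. Suppose that $\mathbf u$ has constant values $u_A<u_B$ on a block $A$ and the next block $B$. It is feasible to raise $\mathbf u$ slightly on $A$, or to lower it slightly on $B$, so optimality gives

$$\mu_A\le u_A<u_B\le\mu_B.$$

Such blocks are not pooled, which completes the induction. Among fits that are constant on the blocks present after step $k$, the vector of levels has least loss. By the stopping rule it is increasing, so it equals $\mathbf u$.

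After step $k$, record the last block $\{s_k+1,\dots,k\}$ and its level $v_k$. Every pooling involves the last block, and none has crossed the boundary after $s_k$. The earlier blocks are therefore those present after step $s_k$. Following $k,s_k,s_{s_k},\dots$ down to zero recovers the regression of $\beta_1,\dots,\beta_k$, and its loss satisfies

$$L_k=L_{s_k}+\sum_{j=s_k+1}^{k}(\beta_j-v_k)^2,\qquad L_0=0.$$

With cumulative sums of $\beta_j$ and $\beta_j^2$, each mean and each $L_k$ costs $O(1)$ operations. A pass appends $J$ blocks and each pooling reduces their number by one, so the pass costs $O(J)$.

The reversed pass likewise gives the decreasing regression of every $\beta_k,\dots,\beta_J$, together with its first element $w_k$ and its loss $R_k$. Both sides of every $\mathbf c^{(n)}$ are now stored. Put $R_{J+1}=0$ and $v_0=w_{J+1}=-\infty$. Then $\mathbf c^{(n)}$ has loss $L_{n-1}+R_{n+1}$, and $n$ is a candidate exactly when $\beta_n\ge\max(v_{n-1},w_{n+1})$. Selecting a best candidate and writing out its vector take $O(J)$ further operations. ■
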